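# Bounds on the Second-Order Term of the Cycle Time in Acyclic Fork-Join Queueing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an acyclic fork-join network with infinite buffers and i.i.d. vectors of service times with finite positive variances. Its first $k$ service cycles take $\gamma k+\beta\sqrt k+o(\sqrt k)$ time on average. For independent nodes we prove that $|\beta-\sqrt F|\le C\sqrt W$. Here $W$ is the largest total variance of the bottleneck nodes on a path, $F\ge W$ is computed by a smoothed $(\max,+)$ elimination, and $C$ is an absolute constant. If there are at least two bottlenecks, $\beta$ is also within an absolute factor of $\sqrt F$. The upper bound holds under any dependence between nodes. For $n$ independent stations in tandem with equal means, the order of the stations can change $\beta$ by a factor of order $\sqrt{\ln\ln n}$, and by no more.

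*Key-Words:* max-plus algebra, acyclic fork-join queueing networks, cycle time, Brownian last passage percolation, order of tandem queues.

## 1. Introduction

The mean cycle time $\gamma$ of an acyclic fork-join network [1] describes its speed over an infinite horizon. Krivulin [2] bounded $\gamma$ by algebraic means and compared the bounds with simulations of finite length. His lower bound, the largest mean service time, was later shown to be exact [3, 4]. Thus $\gamma$ does not depend on the topology, the variances, or the dependence between nodes.

The simulated values in [2] do vary with these features. For i.i.d. service time vectors with finite variances, this variation is reflected in the next term: the first $k$ cycles take $\gamma k+\beta\sqrt k+o(\sqrt k)$ time on average. We ask whether $\beta$ can also be found by a $(\max,+)$ calculation on the network graph.

The answer is known for $n$ independent identical stations in tandem, each of variance $\sigma^2$. The Brownian limit of Glynn and Whitt [5] is then distributed as the largest eigenvalue of a GUE matrix [6, 7], and $\beta\sim2\sigma\sqrt n$. For general tandems, the estimate in [3] bounds $\beta$ by a quantity that grows linearly with $n$. The Brownian functional for a partially ordered set with equal variances appears in [8], and limit shapes for lines with randomly chosen stations are studied in [9]. The majorizing measure theorem [10] describes any expected Gaussian supremum up to a constant factor, but it leaves an optimization over partitions of the index set. We know of no explicit evaluation of $\beta$ for arbitrary variances, even up to a constant factor and even for tandems.

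This paper gives one for every acyclic network with independent nodes and positive variances. We modify the elimination that computes the largest total variance $W$ of bottlenecks on a path, obtain a number $F\ge W$, and show that $\beta=\sqrt F+O(\sqrt W)$ uniformly over all networks. The formula gives the order of $\beta$ whenever there are at least two bottlenecks, and its leading constant whenever $F/W$ is large. The upper bound needs no independence between nodes.

The result bears on the ordering of tandem queues. The order is irrelevant for exponential stations [11], and has been studied by approximation and simulation in other cases [12, 13]. For independent stations with equal means, we find that sorting by variance minimizes $\beta$ up to a constant factor, whereas a random order is, on average, within $O(\sqrt W)$ of the worst one. The largest possible ratio between two orders grows as $\sqrt{\ln\ln n}$.

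Three ideas are borrowed. The smoothed maximum is that of Maslov dequantization [14]. Our union bound is taken level by level, as in chaining [10] and the generalized random energy model [15]. We also use the square summability of the deviations of a monotone function from linearity, which underlies the matching bounds in [16, 10].

Throughout, $C$ denotes an absolute positive constant that may change between statements.

## 2. Algebraic Definitions and Results

We use the operations $x\oplus y=\max(x,y)$ and $x\otimes y=x+y$, together with

$$x\oplus_h y=h\ln\bigl(e^{x/h}+e^{y/h}\bigr)>x\oplus y,\qquad h>0.$$

### 2.1 Elimination in a Weighted Order

Let $V$ be a finite nonempty set with a strict partial order $\prec$ and weights $a_i>0$. Rank its elements by decreasing weight, breaking ties in any fixed way. An element is *senior* to those ranked after it, and they are *junior* to it.

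The *pivot* of a nonempty set $U\subseteq V$ is its most senior element $i$. Put

$$U^0=U\setminus\{i\},\qquad U^-=\{j\in U:j\prec i\},\qquad U^+=\{j\in U:i\prec j\}.$$

The largest weight $W(U)$ of a chain in $U$ satisfies $W(\emptyset)=0$ and

$$W(U)=W(U^0)\oplus\bigl(W(U^-)\otimes a_i\otimes W(U^+)\bigr).\tag{1}$$

Call a set function $f$ *admissible* if $f(\emptyset)=0$ and it satisfies (1) with $\ge$ in place of equality. By induction, $f(U)\ge W(U)$ for such a function. Write

$$\lambda_f(U)=\ln\left(e+\frac{\min\{f(U^-),f(U^+)\}}{a_i}\right)\ge1 .$$

Our main object is the admissible function defined by $F(\emptyset)=0$ and

$$F(U)=F(U^0)\oplus_{2a_i}\bigl(F(U^-)+a_i\lambda_F(U)+F(U^+)\bigr).\tag{2}$$

We abbreviate $W=W(V)$ and $F=F(V)$. The smoothing in (2) will account for the choice of a route. The factor $\lambda_F$ will account for the choice of the time at which the pivot is visited.

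Every set reached from $V$ in (2) consists of the elements $j$ beyond a given rank with $l\prec j\prec r$, where either restriction may be absent. Hence $F$ takes $O(|V|^3)$ operations to compute. The procedure is the Floyd–Warshall algorithm with the pivots inserted in order of increasing weight.

Any chain $\pi\subseteq V$ can be *traced* through the recursion, starting from $U=V$. If the pivot is not in $\pi$, we reject it and continue with $U^0$. Otherwise we accept it and continue with both $U^-$ and $U^+$. Each $i\in\pi$ is accepted in some set, which we denote by $U_i$. Induction along the trace gives two properties.

**(A)** Let $l$ and $r$ be the nearest elements of $\pi$ before and after $i$ that are senior to $i$. Then $U_i$ consists of $i$ and its juniors $j$ with $l\prec j\prec r$, a restriction being dropped if $l$ or $r$ does not exist. In particular, $U_i$ is determined by the elements of $\pi$ senior to $i$.

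**(B)** Any two of the sets $\pi\cap U_i$ are nested or disjoint. Let $U$ be $V$ or one of the sets $U_i^\pm$, and let $j$ be the most senior element of $\pi\cap U$. Then $\pi\cap U_j=\pi\cap U$, and $f(U_j)\le f(U)$ for admissible $f$.

For $x>0$, put $\pi_x=\{i\in\pi:a_i\ge x\}$.

**Lemma 1.** *There is a random chain $\Pi$ such that, for every chain $\pi$,*

$$\sum_{i\in\pi}a_i\lambda_F(U_i)-2\int_0^\infty\ln\mathbb P\{\Pi_x=\pi_x\}\,dx=F.$$

*Proof.* By (2), there is a number $q=q(U)\in(0,1)$ with

$$\begin{aligned}-2a_i\ln q&=F(U)-F(U^-)-F(U^+)-a_i\lambda_F(U),\\ -2a_i\ln(1-q)&=F(U)-F(U^0).\end{aligned}\tag{3}$$

Run the tracing procedure, accepting the pivot of each current set $U$ with probability $q(U)$ by an independent trial. Let $\Pi$ consist of the accepted elements.

Let $p_j$ be the probability of the decision that the trace of $\pi$ makes at an examined pivot $j$. Along each branch, senior pivots come first. Therefore $\mathbb P\{\Pi_x=\pi_x\}$ is the product of the $p_j$ with $a_j\ge x$, and the integral equals $\sum_ja_j\ln p_j$. After substitution from (3), the sum telescopes. ∎

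### 2.2 An Inequality for Schedules

A *schedule* of length $T$ is a nonempty chain $\pi$ together with intervals $[s_i,t_i]$, $i\in\pi$. The intervals may be degenerate. They follow one another end to end in the order of the chain, and cover $[0,T]$.

Fix an admissible $f$, and consider a schedule of length $T=f(V)$. Let $[u_i,v_i]$ be the union of the intervals of $\pi\cap U_i$. In the notation of (A), $u_i$ is $t_l$ or $0$, and $v_i$ is $s_r$ or $T$. Put

$$d_i=t_i-s_i,\qquad \rho_i=\frac{v_i-u_i}{f(U_i)},\qquad
\Delta_i=\begin{cases}s_i-u_i-\rho_if(U_i^-),&\text{if }f(U_i^-)\le f(U_i^+),\\ v_i-t_i-\rho_if(U_i^+),&\text{otherwise.}\end{cases}$$

Thus $\Delta_i$ measures the deviation from a division of time in proportion to $f$. Define the *cost*

$$c_i=\ln(1+|\Delta_i|/a_i)+\ln(1+d_i/a_i).$$

The factor $1/2$ in the next lemma is what will make the leading terms of our bounds agree.

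**Lemma 2.** *Every schedule of length $T=f(V)$ satisfies*

$$\sum_{i\in\pi}a_ic_i\le\frac12\sum_{i\in\pi}a_i\lambda_f(U_i)+7\sqrt{WT}.$$

*Proof.* Put

$$h_i=\sqrt{(v_i-u_i)f(U_i)}-\sqrt{(s_i-u_i)f(U_i^-)}-\sqrt{(v_i-t_i)f(U_i^+)}.$$

The Cauchy–Schwarz inequality gives $h_i\ge0$. By (B), the first term of each $h_j$ is at most the corresponding subtracted term of its parent in the trace. The exception is the most senior element of $\pi$, whose first term is at most $T$. Hence $\sum_i h_i\le T$.

Fix $i$, and let

$$(y_1,y_2,y_3)=(s_i-u_i,\ d_i,\ v_i-t_i),\qquad (f_1,f_2,f_3)=\bigl(f(U_i^-),\ f(U_i)-f(U_i^-)-f(U_i^+),\ f(U_i^+)\bigr).$$

Since $\sum y_m=\rho_i\sum f_m$, expanding the squares gives

$$\sum_{m=1}^3\bigl(\sqrt{y_m}-\sqrt{\rho_if_m}\bigr)^2\le2\sqrt{\rho_i}\,h_i.$$

Now use $|y-z|\le(\sqrt y-\sqrt z)^2+2\sqrt z\,|\sqrt y-\sqrt z|$ to obtain

$$|\Delta_i|\le2\rho_i^{1/2}h_i+2\sqrt2\,\rho_i^{3/4}\sqrt{h_i\min(f_1,f_3)}.$$

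It follows that

$$1+|\Delta_i|/a_i\le6(1+\rho_i)(1+h_i/a_i)\,e^{\lambda_f(U_i)/2}.\tag{4}$$

As $\ln(1+y)\le\sqrt y$, each of the sums $\sum a_i\ln(1+h_i/a_i)$ and $\sum a_i\ln(1+d_i/a_i)$ is at most $\sqrt{WT}$.

It remains to treat $\rho_i$. Among the sets $\pi\cap U_i$ with $\rho_i>y$, the maximal ones are disjoint, and each has weight at most $f(U_i)\le(v_i-u_i)/y$. The elements with $\rho_i>y$ therefore have total weight at most $\min(W,T/y)\le\sqrt{WT/y}$. Thus

$$\sum_{i\in\pi}a_i\ln(1+\rho_i)\le\sqrt{WT}\int_0^\infty\frac{dy}{(1+y)\sqrt y}\le3.2\sqrt{WT}.$$

Take logarithms in (4), sum with the weights $a_i$, and note that $W\ln6\le1.8\sqrt{WT}$. ∎

## 3. Elements of Probability

We need three standard facts. In the first two, the processes are centred, Gaussian, separable and almost surely bounded.

**(G1)** If $\mathbb D[X_s]\le\sigma^2$ for all $s$, where $\mathbb D$ denotes variance, then $\mathbb E\exp(\sup X_s)\le\exp(\mathbb E\sup X_s+\sigma^2/2)$. This is Gaussian concentration [17].

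**(G2)** If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X_s\le\mathbb E\sup Y_s$. This is the Sudakov–Fernique inequality [18].

**(G3)** The expected maximum of $N\ge1$ independent standard normal variables is at least $\sqrt{2\ln N}-C$ [19].

**Lemma 3.** *Let $\xi$ be the maximum of $K$ independent standard normal variables, and let $\mathcal A=\{\xi>z\}$ have probability $q\in(0,1)$. Then*

$$\mathbb E[\xi\mid\mathcal A]\ge\sqrt{2\ln(K/q)}-C_0,$$

*where $C_0>0$ is an absolute constant.*

*Proof.* Take $N=\lfloor1/q\rfloor\ge1/(2q)$ independent copies of $\xi$. The law of their maximum has density at most $N\le1/q$ with respect to the law of $\xi$. Among all laws with density at most $1/q$, the conditional law given $\mathcal A$ has the largest mean. Apply (G3) to $KN$ variables. ∎

Let $B=(B_i)_{i\in V}$ be a Brownian motion with zero drift and any covariance matrix. The *gain* of a schedule $S$ is

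$$X(S)=\sum_{i\in\pi}\bigl(B_i(t_i)-B_i(s_i)\bigr).$$

By scaling, the expected supremum of $X(S)$ over schedules of length $T$ with $\pi\subseteq U$ has the form $\beta(U)\sqrt T$, where $\beta(U)\ge0$. We put $\beta(\emptyset)=0$.

**Lemma 4.** *Let $\mathbb D[B_i(1)]\le a_i$ for all $i$, let $f$ be admissible, and put $T=f(V)$. Suppose that a random chain $\Pi$ satisfies*

$$\sum_{i\in\pi}a_i\lambda_f(U_i)-2\int_0^\infty\ln\mathbb P\{\Pi_x=\pi_x\}\,dx\le T+\sqrt{WT}\tag{5}$$

*for every maximal chain $\pi$. Then $\beta(V)\le\sqrt T+28\sqrt W$.*

*Proof.* Since degenerate intervals can be inserted, it is enough to consider schedules of length $T$ whose chains are maximal. Put $\eta=\sqrt{W/T}\le1$ and $a^*=\max_ia_i$. For $0<x\le a^*$, define

$$Y_x=\sup_S\left\{\ln\mathbb P\{\Pi_x=\pi_x\}+\sum_{i\in\pi_x}\left(\frac{B_i(t_i)-B_i(s_i)-d_i/2}{a_i}-(1+\eta)c_i-2\ln\frac{a_i}{\eta x}-10\right)\right\}.$$

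We first show that $\mathbb E\,e^{Y_x}\le1$.

For $i\in\pi_x$, round $s_i$ and $t_i$ down to multiples $\bar s_i$ and $\bar t_i$ of $x$. Divide the schedules into finitely many classes according to $\pi_x$ and these rounded values. Compute $\bar d_i$, $\bar\Delta_i$ and $\bar c_i$ from the rounded values, keeping $u_i=0$ or $v_i=T$ when the senior neighbour is absent. By (A), these numbers depend only on the class.

Up to sign, $\Delta_i$ is the difference between one of $s_i,t_i$ and a convex combination of $u_i,v_i$ whose coefficients are fixed by $\pi_x$. Since $x\le a_i$, we have

$$|d_i-\bar d_i|\le x,\qquad|\Delta_i-\bar\Delta_i|\le x,\qquad|c_i-\bar c_i|\le2.\tag{6}$$

Let $Z$ be the supremum of $\sum_{i\in\pi_x}(B_i(t_i)-B_i(s_i))/a_i$ over one class. Each endpoint moves in an interval of length $x$, and so contributes at most $\sqrt{x/a_i}\le1$ to $\mathbb EZ$. For a fixed schedule the summands are independent, whatever the covariance of $B$, because their time intervals do not overlap. The variance of the sum is therefore at most $\sum_{i\in\pi_x}(\bar d_i/a_i+1)$. By (G1),

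$$\mathbb E\,e^Z\le\exp\sum_{i\in\pi_x}\left(\frac{\bar d_i}{2a_i}+\frac52\right).$$

Together with (6), this gives

$$\mathbb E\,e^{Y_x}\le\sum_{\text{classes}}\mathbb P\{\Pi_x=\pi_x\}\prod_{i\in\pi_x}e^{-3}\left(\frac{\eta x}{a_i}\right)^2e^{-(1+\eta)\bar c_i}.$$

Fix $\pi_x$, and sum over the rounded values, beginning with the most junior element. Given the values for the seniors of $i$, the pair $(\bar\Delta_i,\bar d_i)$ determines $(\bar s_i,\bar t_i)$ and lies in a translate of $(x\mathbb Z)^2$. For any $y_0$,

$$\sum_{y\in y_0+x\mathbb Z}(1+|y|/a_i)^{-1-\eta}\le1+\frac{2a_i}{\eta x}\le\frac{3a_i}{\eta x}.$$

Each element thus contributes a factor at most $9e^{-3}<1$. The remaining sum of probabilities over the distinct sets $\pi_x$ is at most $1$, which proves $\mathbb E\,e^{Y_x}\le1$.

For any schedule, the expression in braces is at most $Y_x\le e^{Y_x}-1$. Integrate this inequality over $x$, using $\int_0^a\ln(a/x)\,dx=a$ and $\sum d_i=T$. We get

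$$X(S)\le\frac T2+(1+\eta)\sum_{i\in\pi}a_ic_i-\int_0^\infty\ln\mathbb P\{\Pi_x=\pi_x\}\,dx+W\Bigl(12+2\ln\frac1\eta\Bigr)+J,$$

where $J=\int_0^{a^*}(e^{Y_x}-1)\,dx$ does not depend on $S$ and has $\mathbb EJ\le0$.

Note that $\sqrt{WT}=\eta T=W/\eta$, and that $12+2\ln(1/\eta)\le12/\eta$. Lemma 2 and (5) now yield

$$X(S)\le\frac T2+\frac{(1+\eta)^2T}{2}+14\eta T+12\eta T+J\le T+28\sqrt{WT}+J.$$

Take the supremum and the expectation, and divide by $\sqrt T$. ∎

**Lemma 5.** *Let the $B_i$ be independent, with $\mathbb D[B_i(1)]=a_i$. Then*

$$\beta(V)\ge\sqrt F-C_1\sqrt W,\qquad C_1=C_0+6.$$

*If $|V|\ge2$, then also $\beta(V)\ge\sqrt W/4$.*

*Proof.* We prove the first bound by induction on $|V|$. For one element, $F=2W\ln(1+\sqrt e)<2W$, and the bound is trivial.

Otherwise let $i$ be the pivot of $V$. Write $a=a_i$, $q=q(V)$ and $\lambda=\lambda_F(V)$. Let $F^0,F^\pm,W^\pm$ denote the values of $F$ and $W$ on the sets $V^0,V^\pm$. Put

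$$\mu=\min(F^-,F^+),\qquad d=F-F^--F^+,\qquad K=1+\lfloor\sqrt{a\mu}/d\rfloor.$$

By (3), $d=a\lambda+2a\ln(1/q)\ge a$. Consider the $K$ adjacent windows

$$[F^-+z,\ F^-+z+d],\qquad z=\bigl(m-\tfrac{K+1}2\bigr)d,\quad m=1,\dots,K.$$

Here $|z|\le\sqrt{a\mu}/2$. If $K\ge2$, then $a\le d\le\sqrt{a\mu}$, so that $a\le\mu$. In all cases $|z|\le\mu/2$, and the windows lie in $[0,F]$.

Let $\mathcal A$ be the event that the largest increment of $B_i$ over these windows exceeds a threshold, chosen so that $\mathbb P(\mathcal A)=q$. We build a schedule of length $F$ as follows.

- On $\mathcal A$, give the best window to $i$. Fill the time before and after it with optimal schedules in $V^-$ and $V^+$. If one of these sets is empty, then $z=0$ and there is no time to fill on that side.
- Off $\mathcal A$, use an optimal schedule in $V^0$.

First consider the gain of the pivot. Put $y=d/a\ge1$. Since $K\ge\max(1,\sqrt{\mu/a})/y$, we have $K^2\ge e^\lambda/(4y^2)$, and hence

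$$2\ln(K/q)\ge y-2\ln(2y)\ge y-3\sqrt y.$$

Therefore $\sqrt{2\ln(K/q)}\ge\sqrt y-3$. By Lemma 3, the mean gain of $i$ given $\mathcal A$ is at least $d-(C_0+3)\sqrt{ad}$.

Next consider $V^-$, if it is nonempty. Given $\mathcal A$, the best window is uniformly distributed, so its offset $z$ has mean zero. The other components of $B$ are independent of $B_i$. Hence the conditional mean gain in $V^-$ is $\beta(V^-)\,\mathbb E[\sqrt{F^-+z}\mid\mathcal A]$.

By induction, we may replace $\beta(V^-)$ with $\max(0,\sqrt{F^-}-C_1\sqrt{W^-})$, a number in $[0,\sqrt{F^-}]$. Since $\sqrt{1+t}\ge1+t/2-t^2/2$ for $|t|\le1$, this gain is at least

$$F^--C_1\sqrt{W^-F^-}-\frac{\mathbb E[z^2\mid\mathcal A]}{2F^-}\ge F^--C_1\sqrt{W^-F^-}-\frac a8.$$

The same estimate holds for $V^+$.

Off $\mathcal A$, the conditional mean gain is $\beta(V^0)\sqrt F\ge\beta(V^0)\sqrt{F^0}\ge F^0-C_1\sqrt{WF}$. Moreover, (3) gives

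$$(1-q)(F-F^0)=-2a(1-q)\ln(1-q)\le2aq.$$

Collecting the estimates and using $a\le\sqrt{ad}$, we obtain

$$\beta(V)\sqrt F\ge F-(1-q)C_1\sqrt{WF}-qC_1\Bigl(\sqrt{W^-F^-}+\sqrt{ad}+\sqrt{W^+F^+}\Bigr).$$

Since $W^-+a+W^+\le W$ and $F^-+d+F^+=F$, the last bracket is at most $\sqrt{WF}$. This completes the induction.

For the second bound, split a heaviest chain into consecutive pairs. If it has an odd number of elements greater than one, first discard its lighter end. If it has one element, pair that element with any other element of $V$. The pairs have total weight $W'\ge W/2$.

Give a pair of weight $w$ an interval of length $w/W'$, and assign that interval to the member with the larger increment. The expected maximum of two independent centred normal variables with total variance $\sigma^2$ exceeds $0.39\sigma$. The mean gain is thus at least $0.39\sqrt{W'}\ge\sqrt W/4$. ∎

## 4. Acyclic Fork-Join Networks

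We use the model of [2]. The $n$ nodes are single-server first-come, first-served queues with infinite buffers, placed at the vertices of an acyclic directed graph. Nodes without predecessors have an unlimited supply of customers, and the others start empty. A node can begin its $k$th service once it has finished the previous one and all its predecessors have finished their $k$th.

Let $\tau_{ik}\ge0$ be the length of the $k$th service at node $i$, and let $x_i(k)$ be its completion time. Then $x_i(0)=0$ and

$$x_i(k)=\tau_{ik}\otimes\Bigl(x_i(k-1)\oplus\bigoplus_{j\to i}x_j(k)\Bigr).$$

In matrix form this is a $(\max,+)$-linear equation $\boldsymbol x(k)=A(k)\otimes\boldsymbol x(k-1)$. The $k$th cycle ends at time $\max_ix_i(k)=\|A_k\|$, the largest entry of $A_k=A(k)\otimes\cdots\otimes A(1)$.

Unfolding the recursion gives

$$\|A_k\|=\max\sum_{m=1}^r\ \sum_{l=k_{m-1}}^{k_m}\tau_{i_ml},\tag{7}$$

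where the maximum is over all directed paths $i_1\to\cdots\to i_r$ and all integers $1=k_0\le k_1\le\dots\le k_r=k$.

## 5. Stochastic Networks

From now on, the vectors $(\tau_{1k},\dots,\tau_{nk})$, $k\ge1$, are i.i.d. with finite variances. Their components may be dependent. Put $\gamma=\max_i\mathbb E[\tau_{i1}]$, and call the nodes that attain this maximum *bottlenecks*.

Let $V$ be the set of bottlenecks, with $i\prec j$ if the network has a directed path from $i$ to $j$. We take the weights $a_i=\mathbb D[\tau_{i1}]$, $i\in V$, and assume that they are positive. Let $B$ be a Brownian motion with the covariance matrix of the service time vector.

The next lemma follows the argument given for tandems in [5].

**Lemma 6.** *For a fixed network, as $k\to\infty$,*

$$\mathbb E\|A_k\|=\gamma k+\beta\sqrt k+o(\sqrt k),\qquad\text{where }\beta=\beta(V).$$

*Proof.* Let $\zeta_i(l)=\sum_{j\le l}(\tau_{ij}-\mathbb E[\tau_{i1}])$. After subtraction of $\gamma k$, a sum in (7) becomes

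$$\sum_m\bigl(\zeta_{i_m}(k_m)-\zeta_{i_m}(k_{m-1}-1)\bigr)-\sum_m\bigl(\gamma-\mathbb E[\tau_{i_m1}]\bigr)(k_m-k_{m-1}+1)+(r-1)\gamma.$$

By Donsker's theorem and the Skorokhod representation, we may assume that $\zeta_i(\lfloor kt\rfloor)/\sqrt k\to B_i(t)$ uniformly on $[0,1]$, almost surely.

The first sum is then $O(\sqrt k)$ uniformly over paths. Comparison with a path consisting of one bottleneck shows that a maximizing path makes only $O(\sqrt k)$ steps outside $V$. By uniform continuity of $B$, these steps contribute $o(\sqrt k)$ to the first sum. Conversely, any chain in $V$ lies on a directed path, whose other nodes can be passed with $k_m=k_{m-1}$. Hence $(\|A_k\|-\gamma k)/\sqrt k$ converges in distribution to the supremum of $X(S)$ over schedules of length $1$.

Finally, $\bigl|\|A_k\|-\gamma k\bigr|\le2\sum_i\max_{l\le k}|\zeta_i(l)|+n\gamma$. By Doob's inequality the normalized variables are bounded in $L^2$, so their means converge. ∎

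We can now state the main result.

**Theorem 7.** *Under the assumptions of this section, let $W$ and $F$ be given by (1) and (2).*

1. *For any dependence between the nodes,*
$$\beta\le\sqrt F+28\sqrt W\le29\sqrt F.$$
2. *Suppose that the service times at distinct bottlenecks have nonpositive covariances, as they do when the nodes are independent. Then*
$$\beta\ge\sqrt F-C\sqrt W.$$
*If in addition there are at least two bottlenecks, then $\beta\ge\sqrt F/C$.*

*Proof.* Apply Lemma 4 with the function $F$ and the random chain of Lemma 1. Since $W\le F$, this proves the first part.

For the second part, let two schedules of length $1$ occupy the nodes $i(t)$ and $j(t)$ at time $t$. The difference of their gains has variance

$$\int_0^1\mathbb D[\tau_{i(t)1}-\tau_{j(t)1}]\,dt.$$

With nonpositive covariances, this is at least its value for independent nodes. By (G2), both bounds of Lemma 5 remain valid. When $|V|\ge2$, they give $\sqrt F\le\beta+C_1\sqrt W\le(1+4C_1)\beta$. ∎

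## 6. Discussion and Examples

With a single bottleneck, $\beta=0$. For independent nodes, Theorem 7 gives $\beta/\sqrt F\to1$ along any sequence of networks with $F/W\to\infty$. When $F/W$ stays bounded, it gives only the order of $\beta$, so it does not recover the constant $2$ of [6, 7]. The limit in $k$ is always taken first, and we have not optimized the absolute constants.

The theorem also shows that no dependence between nodes can raise $\beta$ by more than $C\sqrt W$ above its value for independent nodes. Dependence can lower $\beta$ to zero. In the first experiment of [2], the service times can be written as

$$\tau_{i1}=\frac{5a-1}4\,\xi_i+\frac{1-a}4\sum_{j=1}^5\xi_j,\qquad \frac15\le a\le1,$$

with i.i.d. $\xi_j$. The common term adds the same centred variable to the gain of every schedule. Hence $\beta$ is proportional to $(5a-1)/4$. Table 1 compares this factor with the estimates $\widehat\gamma(a)$ reported in [2].

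| $a$ | $(5a-1)/4$ | $(\widehat\gamma(a)-1)/(\widehat\gamma(1)-1)$ |
|:-:|:-:|:-:|
| 1 | 1.000 | 1.000 |
| 1/2 | 0.375 | 0.364 |
| 1/3 | 0.167 | 0.152 |
| 1/4 | 0.063 | 0.049 |
| 1/5 | 0.000 | 0.000 |

*Table 1. Relative excess over the mean cycle time.*

For tandem queues the recursion can be replaced by a closed formula. Let the stations be independent with equal means, so that $V$ is a chain and $W=\sum a_i$. Let $L_i$ be the total variance of the longest run of stations junior to $i$ that immediately precedes $i$. Define $R_i$ in the same way for the run that follows $i$. Put

$$M=\sum_{i=1}^na_i\ln\left(e+\frac{\min(L_i,R_i)}{a_i}\right).$$

**Theorem 8.** *For independent stations in tandem with equal means and finite positive variances,*

$$|\beta-\sqrt M|\le C\sqrt W.$$

*Proof.* In the trace of $\pi=V$, we have $W(U_i^-)=L_i$ and $W(U_i^+)=R_i$. Since $F(U)\ge W(U)$, Lemma 1 gives $F\ge M$. The lower bound follows from Theorem 7.

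For the upper bound, put $\theta=M/W\ge1$. The function $f(U)=\theta W(U)$ is admissible, and $f(V)=M$. With $\Pi=V$, the left side of (5) is at most $M+W\ln\theta\le M+\sqrt{WM}$. Lemma 4 applies. ∎

Thus the variance of a station is amplified when much variance, made up of smaller contributions, lies next to it on both sides. We now find how large this effect can be. Label the stations by rank, so that $a_1\ge\dots\ge a_n$ regardless of their places in the line. Put

$$H=\sum_{j=1}^na_j\ln\frac W{ja_j}\ge0.$$

**Theorem 9.** *Under the assumptions of Theorem 8, let $n\ge2$.*

1. *Every order of the stations has $\sqrt W/4\le\beta\le\sqrt H+C\sqrt W$.*
2. *An order with monotone variances has $\beta\le C\sqrt W$.*
3. *The average of $|\beta-\sqrt H|$ over all $n!$ orders is at most $C\sqrt W$.*
4. *As $n\to\infty$, the supremum of $\beta/\sqrt W$ over all variances and orders is $\sqrt{\ln\ln n}+O(1)$. The variances $a_j=1/j$, suitably ordered, attain this value up to $O(1)$.*

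*Proof.* The lower bound in part 1 comes from Lemma 5. For the upper bound, put $b_i=a_i+\min(L_i,R_i)$. Represent the stations, in their order in the line, by adjacent intervals of lengths $a_i$ that fill $[0,W]$.

The midpoint for $i$ is at distance at least $b_i/2$ from $0$, from $W$, and from the midpoint of any senior station. If $j$ stations have $b_i\ge b$, it follows that $(j+1)b/2\le W$. So the $j$th largest of the $b_i$ is at most $2W/j$. The rearrangement inequality gives

$$M\le W+\sum_ia_i\ln\frac{b_i}{a_i}\le W+\sum_ja_j\ln\frac{2W}{ja_j}\le H+2W.\tag{8}$$

Theorem 8 completes part 1.

For part 2, break ties so that the ranking is monotone along the line. Then $\min(L_i,R_i)=0$ for all $i$, and $M=W$.

For part 3, produce a uniform order by giving the stations independent uniform positions in $[0,1]$. Expectations below refer to these positions. Fix $j$, and put $Q_j=a_j+\dots+a_n$. Let $g$ be the distance from station $j$ to the nearest senior station or endpoint of $[0,1]$. The joint law of uniform spacings gives $\mathbb P\{2g>y\}=(1-y)^j$ for $0\le y\le1$. Hence

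$$\mathbb E\ln(2g)=-\sum_{m=1}^j\frac1m\ge-1-\ln j.$$

Condition on the positions of stations $1,\dots,j$, and denote the conditional expectation by $\mathbb E'$. Let $L=\sum_{m>j}a_m\chi_m$ be the total variance of the juniors within distance $g$ to the left of $j$. The $\chi_m$ are conditionally independent indicators of mean $g$, and $L\le L_j$. Since $a_m\le a_j$,

$$1\ge\sum_{m>j}\mathbb E'\frac{a_m\chi_m}{a_m+L-a_m\chi_m}=\sum_{m>j}ga_m\,\mathbb E'\frac1{a_m+L-a_m\chi_m}\ge g(Q_j-a_j)\,\mathbb E'\frac1{a_j+L}.$$

Also $ga_j/(a_j+L)\le1$. Thus $\mathbb E'[1/(a_j+L_j)]\le2/(gQ_j)$. The same holds for $R_j$, and so $\mathbb E'[1/b_j]\le4/(gQ_j)$. By Jensen's inequality,

$$\mathbb E\ln b_j\ge\ln(Q_j/j)-1-\ln8.$$

Furthermore, $\sum_ja_j\ln(Q_j/W)\ge\int_0^W\ln(y/W)\,dy=-W$. As $M\ge\sum a_j\ln(b_j/a_j)$, we obtain $\mathbb EM\ge H-5W$. Together with (8), this gives

$$\mathbb E|M-H|\le\mathbb E[H+2W-M]+2W\le9W.$$

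Therefore $\mathbb E|\sqrt M-\sqrt H|\le3\sqrt W$, and part 3 follows from Theorem 8.

Finally, Jensen's inequality gives $H/W\le\ln(1+\frac12+\dots+\frac1n)$, with equality for $a_j=1/j$. Parts 1 and 3 now imply part 4. ∎

In particular, the square-root law for identical stations does not extend to a bound $\beta\le C\sqrt{\sum a_i}$ for all tandems with independent stations. It fails by a factor of order $\sqrt{\ln\ln n}$ in the worst case, and sorting the stations restores it.
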